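# One Model per T Steps: The Upload Cost of Non-Convex Federated Tuning with Stateless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared randomness lets a federated client replace a $d$-dimensional update by a short message. For Ferret (Shu et al., 2025), which combines this idea with $T$ local gradient steps, a convergence rate independent of $d$ has been stated for smooth non-convex losses common to all clients. We show that no protocol whose clients are stateless and send a fixed number of bits has such a rate. Let $Q=\beta D/\epsilon^2+\beta D\sigma^2/\epsilon^4$ be the usual gradient complexity of reaching gradient norm $\epsilon$. When $\beta D/\epsilon^2$ exceeds a constant and $d$ exceeds it by logarithmic factors, every such protocol must upload $\Omega(d+dQ/T)$ bits in total, whatever its local optimizer and encoder. A refined bound determines the optimal number of rounds **up to absolute constants**, under a mild condition on the message length, in three cases: **(I)** exact gradients, **(II)** noisy gradients with $T\le 1+\sigma^2/\epsilon^2$, and **(III)** noisy gradients when clients may reuse common samples. For longer local runs with independent noise, the lower bound holds but we do not match it.

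## 1 Introduction

Federated full-parameter tuning is limited by the size of the model. FedKSeed (Qin et al., 2024) and Ferret (Shu et al., 2025) address this by sending a few coordinates along random bases that all parties can regenerate. Ferret first takes $T$ stochastic gradient steps and then projects the resulting update. Its Theorem 4 states a rate that depends on neither the dimension nor the number of coordinates. This would make the **saving per round** a **saving in total**.

Existing lower bounds do not say how much of this saving is possible. Oracle bounds for non-convex problems (Carmon et al., 2020; Arjevani et al., 2023) do not count bits. Bounds for compressed methods (Huang et al., 2022; Tyurin, 2025) fix the compressor and restrict the algorithm. A volume argument applies to every encoder, but it charges for only one model over the whole run.

We construct the *relay loss*, on which a model's worth of information must be handed over again and again. Our contributions are:

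- A **lower bound for all stateless protocols** in high dimension, in which the dimension multiplies the gradient complexity (Thm. 1). It holds although all clients have the same loss.
- **Matching protocols** in cases (I)–(III) (Thm. 2). For example, a single client per round with exact gradients and $T\le\beta D/\epsilon^2$ has optimal total upload $\Theta\big(d\cdot\frac{\beta D}{\epsilon^2}\cdot\frac{\ln 2T}{T}\big)$ under the hypotheses of both theorems. Even the logarithm is necessary.
- A **correction to Ferret's convergence analysis**, with the best rate that can replace it in those cases (Sec. 4.3).

## 2 Problem Setup

All clients share a loss $\mathcal L(w)=\mathbb E_z[\ell(w;z)]$ on $\mathbb R^d$. As in Ferret's Theorem 4, $\mathcal L$ is $\beta$-smooth, $\mathcal L(0)-\inf\mathcal L\le D$, and $\nabla\ell(w;z)$ is unbiased with variance at most $\sigma^2$.

A **stateless protocol** runs for $R$ rounds. In each round, each of $N$ clients does the following:

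1. It reads a shared random seed and all messages of earlier rounds.
2. It evaluates $\nabla\ell(\cdot\,;z_t)$ at $T$ adaptively chosen points, using fresh independent samples $z_t$.
3. It uploads $B$ bits and forgets everything else.

The global model $w_r$ is any function of the seed and the first $r$ rounds of messages. All maps are arbitrary, measurable and possibly randomized. Downloads and computation are free. Ferret's Algorithm 1 with $K$ sixteen-bit coordinates is such a protocol, with $B=16K$.

A protocol **succeeds** if, on every instance, $\min_{r\le R}\|\nabla\mathcal L(w_r)\|\le\epsilon$ with probability at least $1/2$. A protocol **with replay** may also fix in advance groups of clients and rounds that use the same $T$ samples. Define

$$
H=\frac{\beta D}{\epsilon^2},\qquad \nu=\frac{\sigma^2}{\epsilon^2},\qquad \tau=\min\Big\{H,\frac{T}{1+\nu}\Big\},\qquad \lambda=\ln\big(8dNTH(1+\nu)\big).
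$$

Up to constants, $H$ is the number of accurate gradient steps required, and $\tau$ is the number that one client can take. The letters $c,C$ denote positive absolute constants that may change between occurrences.

> *How many rounds does the best protocol need, as a function of the dimension, the local steps and the message length?*

## 3 The Relay Loss

Sec. 3.1 describes the mechanism and Sec. 3.2 gives the definition.

### 3.1 Overview of the Relay Loss

The loss has $S$ stages, each too long for one client. A stage has three kinds of components.

**Step ①: Links.** A *lock* consists of chains of hidden directions, called links. The gradient shows only the first missing link of a chain. A client must therefore either spend queries on a lock or read $\Omega(d)$ bits about it.

**Step ②: Keys.** Completing a lock reveals a key, which is a hidden point. The $J$ keys of a stage lie at geometrically decreasing scales, so that jumping to the last one costs $\Omega(Jd)$ bits.

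**Step ③: Bookmarks.** The last key reveals a low-dimensional bookmark. Setting it switches the stage off and starts the next stage *in the same coordinates*. This reuse is what lets every stage charge for the full dimension.

### 3.2 Features and Assembly

**Chains.** Fix smooth non-decreasing functions $\vartheta,\Lambda$ on $\mathbb R$, and set $\Gamma=\sin^2\vartheta$, such that:

- $\vartheta=0$ on $(-\infty,2]$ and $\vartheta=\pi/2$ on $[3,\infty)$;
- $\Lambda=0$ on $(-\infty,1]$, $\Lambda$ is constant on $[4,\infty)$, and $\Lambda'\ge1+\Gamma'$ on $[2,3]$.

Let $A=2+\sup\Lambda$ and $\phi(t)=1/(1+e^{-t})$, so that $\phi'\ge1/10$ on $[-2,2]$. For vectors $t,g$ of equal length and $a\ge1$, put

$$
\omega_i(t)=(1-\Gamma(t_i))\prod_{i'<i}\Gamma(t_{i'}),\qquad 
\mathsf C_a(t;g)=a\sum_i\Lambda(t_i)+\sum_i\omega_i(t)g_i .
$$

The weights $\omega_i$ are non-negative and sum to at most one.

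**Hidden vectors.** The parameters are $p\in(0,1]$ and positive integers $S,J,m,q$ with $m\ge256^J$, $M:=mq\le d/12$ and $4S\le d$. Write $x=(x_0,x_*,x_1,\dots,x_S)$. The block $x_*$ has dimension $\lceil d/3\rceil$, each $x_s$ has dimension $\lfloor d/(4S)\rfloor$, and $x_0$ has the remaining dimension, which is at least $d/3$.

For $s\in[S]$ and $j\in[J]$, draw independently:

- a uniform orthonormal family $(u_{s,j,l,i})_{l\in[q],i\in[m]}$ in the space of $x_0$;
- a uniform unit vector $v_{s,j}$ in the space of $x_*$;
- a uniform unit vector $a_s$ in the space of $x_s$.

**Features.** Let $\operatorname{cut}(x_0)=\chi(\|x_0\|/\rho)x_0$, where $\chi$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Let $h(x)=5/(1+16\|x\|^2)$. Put $\bar x_*=16^{-J}x_*$, $\bar x_s=16^{-J}x_s$ and $\bar v_{s,j}=\sum_{i\le j}16^{1-i}v_{s,i}$. The link, key and bookmark features are

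$$
y_{s,j,l,i}=\sqrt M\,\langle u_{s,j,l,i},\operatorname{cut}(x_0)\rangle,\qquad
k_{s,j}=h\big(16^{j-1}(\bar x_*-\bar v_{s,j})\big),\qquad
b_s=h(\bar x_s-a_s).
$$

**Assembly.** A sample $z\in\{0,1\}^q$ has independent Bernoulli$(p)$ entries. With $\theta_{s,j}=\frac1M\sum_{l,i}\Gamma(y_{s,j,l,i})$, and with $\phi$ acting entrywise, define

$$
\begin{aligned}
F_{s,j}&=\frac1M\sum_{l}\mathsf C_1\Big(y_{s,j,l};\,\frac{z_l}{p}\phi(y_{s,j,l})\Big)+\Gamma(4\theta_{s,j})\,\phi(k_{s,j}),\\
G_s&=\mathsf C_A\big(k_s;(F_{s,j})_j\big)+\Gamma(k_{s,J})\,\phi(b_s),\\
G&=\mathsf C_{A^2J}\big(b;(G_s)_s\big),\\
f(x;z)&=\tfrac12\|x_0\|^2+\tfrac12\|\bar x_*\|^2+\tfrac12\textstyle\sum_s\|\bar x_s\|^2-\kappa G .
\end{aligned}
$$

The absolute constants $\kappa,\rho\ge1$ are fixed in Appx. B.1. The mean loss $f(x)$ is obtained by replacing each $z_l/p$ by $1$.

A feature is **lit** at $x$ if it is at least $1$. A query **opens** stage $s$ if it lights $k_{s,J}$. To **erase** a feature is to replace it by the constant $0$.

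## 4 Theoretical Analyses and Insights

We analyze *(a)* the landscape in Sec. 4.1, *(b)* the round complexity in Sec. 4.2, and *(c)* the consequences for scalability in Sec. 4.3.

### 4.1 Landscape Analysis

> **Proposition 1 (Regularity and Slope).** There is an absolute constant $C_0\ge1$ such that, for all hidden vectors, $f$ is $C_0$-smooth, $f(0)-\inf f\le C_0JS$, and $\nabla f(x;z)$ has variance at most $C_0(1-p)/(pm)$. Moreover, $\|\nabla f(x)\|\ge1/(2\sqrt m)$ whenever $b_S<3$.

The proof is in Appx. B.1. A protocol must thus light the last bookmark. The next result, proved in Appx. B.2, prices each stage on the way.

> **Proposition 2 (Cost of a Stage).** There is an absolute constant $\alpha>0$ with the following property. Let $d\ge CM\ln(2T+1)$. Fix all hidden vectors except the links and keys of stage $s$. Fix samples $z_1,\dots,z_T$ with at most $JM/16$ ones in total. Then any deterministic $T$-query procedure opens stage $s$ with probability at most $e^{-\alpha Jd}$. This holds even if query $t$ returns the value and all derivatives of $f(\cdot\,;z_t)$.

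A message of $n$ bits raises this probability by a factor of at most $2^n$, however it was computed. This is why no assumption on the encoder is needed.

### 4.2 Convergence Analysis

Define

$$
R_\star=\frac{H}{1+\tau}+\frac{d}{NB}\cdot\frac{H\ln(2+\tau)}{\tau}.
$$

> **Theorem 1 (Lower Bound).** If $H\ge C$ and $d\ge C\lambda(H+\lambda)$, then every successful stateless protocol has $R\ge cR_\star$. When $\tau\ge1$, this remains true if replay is allowed, each client keeps $cd$ private bits between rounds, and queries return the value and all derivatives of the sample loss.

The proof is in Appx. B.3. There are three consequences.

*(a)* Since $H/\tau=\max\{1,Q/T\}$, the total upload $NRB$ is $\Omega(d+dQ/T)$. Neither shorter messages nor more clients avoid this cost.

*(b)* The cost does not come from heterogeneity. It arises because one client's progress must be passed to the next.

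*(c)* With $N=T=1$ and $\sigma=0$, any randomized method that retains only $B$ bits of each oracle answer needs $\Omega(dH/B)$ queries. This includes zeroth-order methods with $B$-bit function values.

> **Theorem 2 (Matching Upper Bound).** Let $H\ge1$ and $C\ln\lambda\le B\le d$. Suppose that $\sigma=0$, or $\tau\le1$, or replay is allowed. Then some stateless protocol succeeds with $R\le CR_\star$. In the remaining case, some stateless protocol succeeds with $R\le CH(1+d/(NB))$.

The proof is in Appx. B.4 and uses standard tools. For small $\tau$, clients project a minibatch gradient onto shared random bases, much as Ferret does. For large $\tau$, they recompute one local run and upload different parts of its endpoint.

### 4.3 Scalability and Beyond

Tab. 1 summarizes the two theorems under their hypotheses.

**Table 1.** Round complexity of stateless protocols.

| Local steps | Lower bound on $R$, up to constants | Attained |
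|---|---|---|
| $T\le1+\nu$ | $H+\frac{d}{NB}\cdot\frac{H(1+\nu)}{T}$ | yes |
| $1+\nu\le T\le Q$ | $\frac H\tau\big(1+\frac{d\ln 2\tau}{NB}\big)$ | if $\sigma=0$, or with replay |
| $T\ge Q$ | $1+\frac{d\ln H}{NB}$ | if $\sigma=0$, or with replay |

**Ferret's Rate.** A guarantee $\min_r\mathbb E\|\nabla\mathcal L(w_r)\|^2\le\epsilon^2/2$ implies success. Letting $d$ grow in Thm. 1 shows that no fixed-precision version of Ferret satisfies its Theorem 4.

The proof of that theorem treats the reconstruction $\widetilde\Delta$ as having the same second moment as the update $\Delta$. For $K$ bases with i.i.d. symmetric entries of kurtosis $\mu_4\ge1$, direct expansion gives instead

$$
\mathbb E\|\widetilde\Delta\|^2=\Big(1+\frac{d+\mu_4-2}{K}\Big)\|\Delta\|^2 .
$$

**Client Memory.** Some restriction on memory is necessary. With exact gradients, a client that keeps its whole local iterate can run the trajectory of Appx. B.4 privately and upload once. This takes $O(1+H/T+d\ln(2H)/B)$ rounds, so the product becomes a sum.

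**Beyond the Worst Case.** Our bounds concern the function class of Ferret's analysis and do not dispute its experiments. They show that explaining those experiments requires further structure, such as the small Hessian trace used by Yue et al. (2023).

## 5 Conclusion

On smooth non-convex losses in high dimension, stateless clients must upload, in the worst case, $\Omega(d)$ bits for every $T$ gradient evaluations that sequential SGD needs. Our round bound is tight with exact gradients, in the noise-dominated regime, and with replay. The case of independent noise and $\tau\gg1$ remains open, because clients then cannot simply recompute one another's runs.

## Appendix A: Related Work

**Oracle and Round Complexity.** Carmon et al. (2020) and Arjevani et al. (2023) prove the gradient bounds $\Omega(H)$ and $\Omega(H\nu)$. We borrow their hidden chains, radial truncation with a quadratic penalty, and Bernoulli masking. Woodworth et al. (2021) and Patel et al. (2022) study local steps with unlimited messages. In a standard chain, a rough description of the latest link lets the next client resume. The first-missing-link rule, the nested keys and the reuse of coordinates are designed to prevent this.

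**Compressed Communication.** The closest results are those of Huang et al. (2022), who use heterogeneous losses and a worst-case compressor, and Tyurin (2025), who treats homogeneous losses with random sparsification. Both restrict the algorithm to respect the coordinates discovered so far. Bounds for arbitrary encoders are known for convex losses (Tsitsiklis and Luo, 1987; Acharya et al., 2021). Recent zeroth-order bounds (Dorn et al., 2026; Peng et al., 2026) limit the oracle, whereas our clients see full gradients. We know of no earlier bound that multiplies $d$ by $Q/T$ for arbitrary encoders and local procedures.

**Information Arguments.** Charging correct guesses against stored bits is familiar from pebbling (Dwork et al., 2005) and is related to memory lower bounds in optimization (Marsden et al., 2022). For large noise, we use the Fisher information method of Barnes et al. (2020). We pass to mutual information through a logarithmic Sobolev inequality, as in Aras et al. (2019).

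## Appendix B: Proofs

We use two facts about a uniform unit vector $v\in\mathbb R^n$.

**(F1)** For a unit vector $e$ and $t\ge0$, $\Pr(\langle v,e\rangle\ge t)\le e^{-nt^2/2}$ (Ball, 1997). Taking $t=\sqrt3/2$ shows that $v$ lies in a given ball of radius $1/2$ with probability at most $e^{-3n/8}$.

**(F2)** For positive $C^1$ functions $P$,
$$\mathbb E[P\ln P]-\mathbb EP\ln\mathbb EP\le\frac1{2(n-1)}\,\mathbb E\frac{\|\nabla P\|^2}{P}$$
(Mueller and Weissler, 1982). By tensorization, this also holds on products of such spheres.

Note that $h(x)\ge1,3,4$ exactly when $\|x\|\le\frac12,\frac1{\sqrt{24}},\frac18$, respectively. Since $(1+\frac12)/16<\frac18$,

$$
k_{s,j+1}\ge1\ \Longrightarrow\ k_{s,j}>4. \tag{1}
$$

### B.1 Proof of Prop. 1

**Lemma 1.** Along a smooth curve $t$ in any dimension,
$$\sum_i|\dot\omega_i|\le C\|\dot t\|,\qquad \sum_i|\ddot\omega_i|\le C(\|\dot t\|^2+\|\ddot t\|).$$

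*Proof.* Put $\vartheta_i=\vartheta(t_i)$ and $\psi=\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i)$. This is a unit vector indexed by bit strings, and $\omega_i$ is its squared mass on the strings whose first zero is at position $i$. Hence
$$\sum_i|\dot\omega_i|\le2\|\dot\psi\|,\qquad \sum_i|\ddot\omega_i|\le2\|\dot\psi\|^2+2\|\ddot\psi\|.$$
Let $\psi_i$ and $\psi_{ii'}$ be obtained from $\psi$ by rotating the indicated factors through a right angle. Together with $\psi$, these vectors are orthonormal, and

$$
\dot\psi=\sum_i\dot\vartheta_i\psi_i,\qquad 
\ddot\psi=\sum_i\ddot\vartheta_i\psi_i-\|\dot\vartheta\|^2\psi+2\sum_{i<i'}\dot\vartheta_i\dot\vartheta_{i'}\psi_{ii'} .
$$

Finally, $\|\dot\vartheta\|\le C\|\dot t\|$ and $\|\ddot\vartheta\|\le C(\|\dot t\|^2+\|\ddot t\|)$. ∎

**Range.** For the mean loss, $F_{s,j}\in[0,A]$, $G_s\in[0,A^2J]$ and $G\in[0,CJS]$. This gives the bound on $f(0)-\inf f$.

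**Smoothness.** Differentiate along a unit-speed line in $x$. The following bounds are uniform in $\rho\ge1$.

The first two derivatives of the vector $y_{s,j}\in\mathbb R^M$ have Euclidean norm at most $C\sqrt M$, and hence $\ell_1$ norm at most $CM$. Those of $k_s$ have $\ell_1$ norm at most $C$, by summing a geometric series. Lemma 1 then bounds the first two derivatives of $\theta_{s,j}$, $F_{s,j}$ and $G_s$ by $C$.

The bookmarks use disjoint blocks, so $\|\dot b\|\le C16^{-J}$ and $\|\ddot b\|_1\le C256^{-J}$. Lemma 1 and $G_s\le A^2J$ give $|\ddot G|\le C$.

The gradient $\nabla_{x_0}G$ is a combination of the $\nabla_{x_0}F_{s,j}$ with total weight at most one. So $\|\nabla_{x_0}G\|\le C'$ for an absolute $C'$. Let $c_h>0$ be the minimum of $\|\nabla h(x)\|$ over $1/5\le\|x\|\le5$. We fix
$$\kappa=\max\{40,60/c_h\},\qquad \rho=\kappa C'+1.$$

**Variance.** We have $f(x;z)-f(x)=-\kappa\sum_l(z_l/p-1)I_l$, where

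$$
I_l=\frac1M\sum_s\omega_s(b)\sum_j\omega_j(k_s)\sum_i\omega_i(y_{s,j,l})\,\phi(y_{s,j,l,i}).
$$

Lemma 1 gives $\|\nabla I_l\|\le C/\sqrt M$. By independence, the variance is at most $Cq(1-p)/(pM)=C(1-p)/(pm)$.

**Slope.** If all $g_i\in[0,a]$, then $\sum_i\omega_ig_i$ is affine in each $\Gamma(t_i)\in[0,1]$, with values in $[0,a]$. For fixed $g$, it follows that

$$
\partial_{t_i}\mathsf C_a(t;g)\ge a(\Lambda'-\Gamma')(t_i)\ge\mathbf 1\{2\le t_i\le3\}. \tag{2}
$$

In particular, $G$ is non-decreasing in every feature.

If $\|x_0\|\ge\rho$, then $\|\nabla_{x_0}f\|\ge1$. So assume $\|x_0\|<\rho$, where $\operatorname{cut}$ is the identity. Let $s$ be the first index with $b_s<3$.

*Case 1: $b_s\ge2$ or $k_{s,J}\ge3$.* Then $\partial G/\partial b_s\ge1/10$. This follows from (2) if $b_s\ge2$. Otherwise $\omega_s(b)=1$, and it follows from the term $\Gamma(k_{s,J})\phi(b_s)$.

Move $\bar x_s$ toward $a_s$ at unit speed, and let $\delta>1/5$ be their distance. The quadratic term changes at rate at most $1-\delta$. The function $G$ does not decrease, and it grows at rate at least $c_h/10$ if $\delta\le5$. Hence $f$ decreases at rate at least $1$, and $\|\nabla f\|\ge16^{-J}\ge1/\sqrt m$.

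Outside Case 1, $\omega_s(b)=1$ and all other stages have weight zero. Let $j$ be the first index with $k_{s,j}<3$.

*Case 2: $k_{s,j}\ge2$ or $\theta_{s,j}\ge3/4$.* As before, $\partial G/\partial k_{s,j}\ge1/10$. Move $\bar x_*$ toward $\bar v_{s,J}$ at unit speed. Keys above $4$ have no local effect on $G$. Every other key $i$ of the stage satisfies

$$
\|\bar x_*-\bar v_{s,i}\|\ge16^{1-i}/8,\qquad \|\bar v_{s,J}-\bar v_{s,i}\|\le16^{1-i}/15 .
$$

So the distance to $\bar v_{s,i}$ falls at rate at least $1/2$, and $k_{s,i}$ increases. The quadratic term changes at rate at most $16/15-\|\bar x_*-\bar v_{s,J}\|$.

Put $\delta=16^{j-1}\|\bar x_*-\bar v_{s,j}\|>1/5$. If $\delta\le5$, then $\kappa G$ grows at rate at least $\kappa c_h/20\ge3$. If $\delta>5$, then $j=1$, because $k_{s,j-1}\ge3$ would give $\delta\le1+16/\sqrt{24}<5$. The quadratic term then falls at rate at least $3$. In both situations, $\|\nabla f\|\ge16^{-J}$.

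*Case 3: $k_{s,j}<2$ and $\theta_{s,j}<3/4$.* Now $F_{s,j}$ has weight one and all other locks have weight zero. At least $q/4$ of its chains contain an entry below $3$.

In such a chain, let $y$ be the first such entry and $u$ its hidden vector. By (2) and the bound on $\phi'$, the quantity $M\partial_yF_{s,j}$ is non-negative, and it is at least $1/10$ when $y\ge-2$. Therefore

$$
\langle u,\nabla_{x_0}f\rangle=\frac{y-\kappa M\,\partial_yF_{s,j}}{\sqrt M}\le-\frac1{\sqrt M}.
$$

These vectors are orthonormal, so $\|\nabla f\|^2\ge q/(4M)=1/(4m)$. ∎

### B.2 Proof of Prop. 2

We track a set of *known* links and keys of stage $s$, which is initially empty. By (1), the keys lit at a query are $1,\dots,n$ for some $n\ge0$. At that query we add the following features, if they exist and are not yet known:

- all lit features, which we call *guessed*;
- key $n+1$, if at least half the links of lock $n+1$ are lit, which we call *earned*;
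- for each $l$ with $z_l=1$, the first unlit link of chain $l$ in each of the locks $n$ and $n+1$, which we call *shown*.

The known keys always form an initial segment.

**Erasing the unknown features does not change the sample loss near the query.** Unknown features are unlit, so $\Lambda$ and $\Gamma$ vanish on them nearby. They can therefore matter only through $\phi$. Near the query:

- all locks other than $n$ and $n+1$ have weight zero, by (1);
- links after the first unlit link of a chain have weight zero;
- chains with $z_l=0$ have no $\phi$ terms;
- $\Gamma(4\theta_{s,n+1})=0$ if fewer than half the links of lock $n+1$ are lit.

This covers every occurrence of an unknown feature inside $\phi$.

**Opening the stage requires many guesses.** If the stage is opened, then every key has been guessed or earned. At most $JM/8$ links are shown in total, so at most $J/2$ locks have $M/4$ or more shown links. Hence, for at least $J/2$ indices $j$, either key $j$ is guessed or at least $M/4$ links of lock $j$ are guessed.

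**Guesses are unlikely.** A *schedule* records, for each feature, when it becomes known, if ever, and whether it is guessed. There are at most $(2T+1)^{J(M+1)}$ schedules.

Fix a schedule that can occur in a run that opens the stage. Simulate the procedure, answering query $t$ after erasing all features of the stage that are not scheduled by time $t$. If the true run has this schedule, then the simulation equals the true run. In the simulation, query $t$ depends only on the hidden vectors scheduled before time $t$.

Expose the vectors in scheduled order, with keys in increasing order. Conditionally on those already exposed, (F1) gives two bounds:

- A scheduled key guess is correct with probability at most $e^{-d/8}$, since $v_{s,j}$ must lie in a determined ball of radius $1/2$.
- A scheduled link guess is correct with probability at most $e^{-d/(32\rho^2M)}$. Indeed, its vector is uniform on the sphere of a subspace of dimension at least $d/4$, and $\|\operatorname{cut}(x_0)\|\le2\rho$.

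So the schedule has probability at most $e^{-Jd/(256\rho^2)}$. A union bound over schedules proves the claim with $\alpha=1/(512\rho^2)$. ∎

### B.3 Proof of Thm. 1

We may assume $R\le R_\star$. Then $\ln(NRTH)\le C\lambda$, which we use in all union bounds. It suffices to show that the success probability is below $1/2$ on average over the hidden vectors.

**Scaling.** Let $C_1=16C_0^2$, $\zeta=4C_0\epsilon\sqrt m/\beta$ and $\ell(w;z)=\beta\zeta^2f(w/\zeta;z)/C_0$. Then $\nabla\ell=4\epsilon\sqrt m\,\nabla f$. By Prop. 1, this is a valid instance provided that

$$
C_1mJS\le H,\qquad C_1(1-p)/p\le\nu. \tag{3}
$$

Its gradient norm is at least $2\epsilon$ wherever $b_S$ is unlit. We work in the variable $x=w/\zeta$.

Order the queries by round, client and step. Let *run $s$* be the execution with the same randomness but with $b_s,\dots,b_S$ erased. It depends neither on $a_s,\dots,a_S$ nor on the stages after $s$.

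**Lemma 2.** With probability at least $7/8$, the following holds for all $s$. Until a query opens stage $s$, the true run agrees with run $s$, and no global model lights $b_S$.

*Proof.* By (F1), the probability that, for some $s$, a query or model of run $s$ lights one of the true bookmarks $b_s,\dots,b_S$ is at most
$$S^2(NRT+R+1)\exp\big(-\tfrac38\lfloor d/(4S)\rfloor\big)\le\tfrac18 .$$
Near a point where these bookmarks and $k_{s,J}$ are unlit, erasing the bookmarks leaves the sample loss unchanged. The claim follows by induction over the queries. ∎

On this event, success requires that every stage be opened.

#### Part A: A bound for every $\tau$

Let $\bar\tau=\max\{1,\tau\}$. Allowing all three extensions in the theorem, we show that

$$
R\ge c\,\frac H{\bar\tau}\Big(1+\frac{d\ln2\bar\tau}{NB}\Big). \tag{4}
$$

Choose

$$
p=\frac{C_1}{C_1+\nu},\quad J=\max\Big\{1,\Big\lfloor\frac{\log_{16}\bar\tau}4\Big\rfloor\Big\},\quad m=\Big\lceil\frac{96C_1\bar\tau}{J}\Big\rceil,\quad q=\Big\lceil\frac{C\lambda}{m}\Big\rceil,\quad S=\Big\lfloor\frac{H}{C_1mJ}\Big\rfloor .
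$$

Then (3) holds. Also $m\ge256^J$: this is clear for $J=1$, and otherwise both $J$ and $256^J$ are at most $\sqrt{\bar\tau}$.

*Suppose $S=0$.* Then $\bar\tau\le H\le C\bar\tau$. We use instead the loss $\frac\beta2\|w-w^*\|^2$, with $w^*$ uniform in the ball of radius $\sqrt{2D/\beta}$. Given the protocol's coins, there are at most $2^{NRB+1}$ possible global models. By volume, success has probability at most $2^{NRB+1}(2H)^{-d/2}$. This forces $NRB\ge cd\ln2H$ and $R\ge1$, which gives (4).

*Suppose $S\ge1$.* Then $\tau=T/(1+\nu)$ and $M\le H+C\lambda$, so the dimension conditions of Sec. 3.2 and Prop. 2 hold.

The number of ones among a client's $T$ samples is binomial with mean $Tqp\le JM/96$. By Chernoff's bound, it exceeds $JM/16$ with probability at most $2^{-JM/16}$. With probability at least $7/8$, this happens for no client in any round, with or without replay. Fix such samples and all coins.

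Put $n=\lfloor\alpha Jd/(4NB)\rfloor$ and $r_s=s(n+1)$. Allow each client $\alpha d/4$ bits of memory. For a client in a round at most $r_s$, call an input *$s$-admissible* if its messages from rounds at most $r_{s-1}$ agree with run $s-1$. For $s=1$ there is no condition.

The remaining messages cover at most $n$ rounds. Counting the memory too, there are at most $2^{\alpha Jd/2}$ admissible inputs. This set of inputs is independent of the links and keys of stage $s$. By Prop. 2, except with probability
$$SNR\,2^{\alpha Jd/2}e^{-\alpha Jd}\le\tfrac18,$$
no client opens any stage $s$ on an $s$-admissible input.

On this event and that of Lemma 2, induction shows that stage $s$ is unopened through round $r_s$. Indeed, if stage $s-1$ is unopened through round $r_{s-1}$, then all actual inputs through round $r_s$ are $s$-admissible.

Thus $R\le S(n+1)$ implies success probability at most $3/8$. Since $S\ge cH/\bar\tau$ and $J\ge c\ln2\bar\tau$, this proves (4).

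#### Part B: Large noise

For any fixed $c_0>0$, (4) proves the theorem when $\tau\ge c_0$. It remains to show $NRB\ge cdH/\tau$ when $\tau<c_0$, where $c_0\le1/2$ is a small absolute constant. In this range, $T/\nu\le2\tau$.

Take $J=q=p=1$, $m=256$ and $S=\lfloor H/(256C_1)\rfloor\ge1$. Add a random linear term to the sample loss, so that a query returns $\nabla f(x)+\xi$ with
$$\xi\sim\mathcal N(0,\varsigma^2I),\qquad \varsigma^2=\frac{\nu}{4096\,d}.$$
After scaling, the variance is $\sigma^2$. Also $T/\varsigma^2\le C\tau d$, and Lemma 2 still applies.

Fix the coins, links and bookmarks. The remaining unknown is $v=(v_{1,1},\dots,v_{S,1})$. Write $\mu(x,v)=\nabla f(x)$, and let $\mu_0(x)$ be the gradient with all keys erased. Only $\sum_s\omega_s(b)G_s$ depends on the keys. Each $G_s$ now has bounded value and bounded first and second derivatives in $(x,v_{s,1})$. Lemma 1 therefore gives

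$$
\|\mu(x,v)-\mu_0(x)\|\le C,\qquad \|\partial_v\mu(x,v)\|_{\rm op}\le C. \tag{5}
$$

**The transcript carries little information.** Given its input, a client's answers have score
$$\Sigma=\varsigma^{-2}\sum_t\partial_v\mu(x^{(t)},v)^\top\xi_t,$$
where $x^{(t)}$ is its $t$-th query. By (5) and successive conditioning, $\mathbb E e^{\langle\eta,\Sigma\rangle}\le e^{V\|\eta\|^2/2}$ for all $\eta$, with $V=C\tau d$.

A message of probability $P$ has score $g=\mathbb E[\Sigma\mid\text{message}]$. Jensen's inequality gives $Pe^{\langle\eta,g\rangle}\le e^{V\|\eta\|^2/2}$. Taking $\eta=g/V$ yields $\|g\|^2\le2V\ln(1/P)$, so $\mathbb E\|g\|^2\le2VB$.

The scores of successive messages are martingale differences. Hence the transcript $\Pi$, with likelihoods $P_\pi(v)$, satisfies
$$\sum_\pi\frac{\|\nabla P_\pi\|^2}{P_\pi}\le2VNRB.$$
Here Gaussian noise and (5) justify differentiation, and each $P_\pi$ is positive or identically zero. Summing (F2) over $\pi$ gives

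$$
I(v;\Pi)\le C\tau NRB. \tag{6}
$$

**Opening all stages requires much information.** For each of the $NR$ client executions $i$, take its input from $\Pi$ and rerun it with fresh answers $\mu_0(x)+\xi$. Let $P_{i,s}$ be the probability that this rerun makes a query at which the true key $k_{s,1}$ is lit. This number depends only on that input and on $v_{s,1}$. Define
$$E_s=\{\max_iP_{i,s}\ge e^{-d/16}\}.$$

Under the product of the marginal laws of $v$ and $\Pi$, the events $E_s$ are independent given $\Pi$. By (F1) and Markov's inequality, each has conditional probability at most $NRTe^{-d/16}\le e^{-d/32}$. Data processing for relative entropy then gives, under the true law,

$$
\Pr\Big(\bigcap_sE_s\Big)\le\frac{I(v;\Pi)+\ln2}{Sd/32}.
$$

By (6), this is at most $1/8$ if $NRB\le cSd/\tau$.

Finally, fix $v$ and a client's input. By (5), the likelihood ratio of its true answers to the rerun's answers has second moment at most $e^{C\tau d}$ under the rerun. If $P_{i,s}<e^{-d/16}$, Cauchy–Schwarz shows that the true execution opens stage $s$ with probability at most $e^{-d/32+C\tau d}$. For small $c_0$, these probabilities sum to at most $1/8$ over all $i$ and $s$.

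So all stages are opened with probability at most $1/4$. By Lemma 2, success has probability at most $3/8$. Together with (4), this proves the theorem. ∎

### B.4 Proof of Thm. 2

Rescale so that $\beta=\epsilon=1$, $D=H$ and $\sigma^2=\nu$.

**Projected minibatches.** Each client averages its $T$ gradients at the global model to obtain $g$. Let $U$ be the least power of two with $U\ge16H(1+\nu)$. If $\|g\|>U$, the client replaces $g$ by zero.

It rounds $\|g\|$ randomly and without bias to an adjacent value $\hat n\in\{0,1,2,4,\dots,U\}$, which takes at most $B/2$ bits. It also sends $K=\lfloor B/2\rfloor$ signs against fresh standard Gaussian bases $e_k$ drawn from the shared seed. The reconstruction is

$$
\hat g=\hat n\,\frac{\sqrt{\pi/2}}{K}\sum_{k}\operatorname{sign}\langle e_k,g\rangle\,e_k .
$$

Given the truncated $g$, it has mean $g$ and second moment at most $(3d/K)(2\|g\|^2+1)$.

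Write $\nabla=\nabla\mathcal L(w_r)$. Stop the analysis when $\|\nabla\|\le1$ or $\mathcal L(w_r)-\inf\mathcal L>4H$. Before then, $1<\|\nabla\|^2\le8H$, so the truncation bias is at most $(\|\nabla\|^2+\nu)/U\le1/2$. The average $\bar g$ of the $N$ reconstructions therefore satisfies

$$
\langle\nabla,\mathbb E\bar g\rangle\ge\tfrac12\|\nabla\|^2,\qquad 
\mathbb E\|\bar g\|^2\le W\|\nabla\|^2,\qquad W=4+\frac{9d}{NK}\Big(1+\frac\nu T\Big).
$$

The step $w_{r+1}=w_r-\bar g/(2W)$ lowers the expected loss by at least $1/(8W)$. So the stopping time has mean at most $8WH$, and it exceeds $32WH$ with probability at most $1/4$. The stopped gap is a non-negative supermartingale, so it exceeds $4H$ with probability at most $1/4$.

Hence $\lceil32WH\rceil$ rounds suffice. Since $\nu/T\le1/\tau$, this is $O(R_\star)$ when $\tau\le625$, and it is $O(H(1+d/(NB)))$ whenever $\tau\ge1$.

**Replayed local runs.** Let $\tau>625$ and $\gamma=1/25$. Consider the trajectory from $0$ that repeats three operations:

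1. Average $\max\{1,\lceil625\nu\rceil\}$ gradients to obtain $g$.
2. Move by $-\gamma g/\|g\|$, or stay if $g=0$.
3. Round to the lattice $(\gamma/\sqrt d)\mathbb Z^d$, with error at most $\gamma/2$.

The error $e=g-\nabla\mathcal L(w)$ has $\mathbb E\|e\|\le\gamma$, and smoothness gives

$$
\mathcal L(w^+)\le\mathcal L(w)-\tfrac\gamma2\|\nabla\mathcal L(w)\|+2\gamma\|e\|+\tfrac98\gamma^2 .
$$

Use the shared seed to stop at a uniformly random one of the first $\lceil200H\rceil$ iterates. By telescoping, its expected gradient norm is at most $\frac14+\frac{25}4\gamma=\frac12$. So its gradient norm is at most $1$ with probability at least $1/2$.

Split the trajectory into $O(H/\tau)$ segments of at most $t=\lfloor\tau/625\rfloor$ steps. One client can compute a segment with at most $T$ queries. Its displacement is a lattice vector of norm at most $3\gamma t/2$. By volume, there are at most $(9t)^d$ such vectors.

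With exact gradients or replay, all clients compute the same displacement. They upload disjoint parts of its index over $\lceil d\log_2(9t)/(NB)\rceil$ rounds, after which the global model advances. The total number of rounds is $O(R_\star)$. ∎
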